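# A Square-Root Law for Distributed Communication and the Worst-Case Cost of Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

In a distributed communication system, each transmitter picks a code from a fixed library without knowing the choices of the others. This paper asks what fraction of the Shannon capacity region can be guaranteed when each choice depends only on the transmitter's own rate demand. We consider $K$ synchronized links over a known memoryless channel, with codeword length tending to infinity. We assume that each link can attain its largest rate while the other transmitters are idle.

For every such network, we construct libraries that deliver a fraction arbitrarily close to $1/\sqrt{eK}$ of every rate vector in the capacity region. As $K\to\infty$, this fraction is optimal in the worst case over networks, including its constant. Suppose next that a coordinator who knows all demands can broadcast $b$ nats. If $b=o(\sqrt K)$, the worst-case fraction is asymptotically unchanged. If $b/\sqrt K\to\infty$, it is $(1+o(1))(1-e^{-b/K})$.

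The converses hold for arbitrary codes, already on multiple access channels. Without a coordinator, the order $K^{-1/2}$ is also unavoidable in certain collision networks and, up to a logarithmic factor, in certain multi-antenna Gaussian interference channels. Certain single-antenna Gaussian interference channels suffer a polynomial loss.

## I. Introduction

A multiuser capacity theorem promises a tuple of codes for each rate vector in the capacity region. The code of one user may depend on the entire vector. When another user's traffic changes, it may need a new input distribution, time-sharing pattern or antenna beam. Packet networks with many bursty users seldom have the means to arrange this. Their transmitters hold a fixed list of options and select among them using local information.

A coding theory for this situation was introduced by Luo and Ephremides [1]. Its error performance was studied in [2], [3]. Luo [4] extended it to general code libraries and to receivers interested in a single message. In that model, a receiver decodes when the vector of selected codes lies in an operation region, and may report a collision otherwise.

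Tang, Heydaryan and Luo [5] characterized the largest operation region for i.i.d. random codes. They showed that the convex hull of its rate vectors recovers the Shannon region of the multiple access channel. This identity allows different rate vectors to use different tuples of input distributions. It does not say how uncoordinated users would arrive at a suitable tuple. Indeed, how to choose the libraries is raised as an open problem in [4, Section VI].

Related losses have been measured in other models. Minero, Franceschetti and Tse [6] study rates under random user activity. Aggarwal, Avestimehr and Sabharwal [7] study the fraction of sum capacity available when channel gains are known only locally. Kang and Yu [8] show that about one nat of common feedback per active user is needed, and suffices, for collision-free scheduling. In computer science, broadcast advice for allocation problems is studied in [9], and oblivious routing in directed graphs can lose a square-root factor [10]. We know of no earlier result that compares the best code libraries with the full capacity region of a general network.

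This paper makes that comparison for networks in which each link can attain its largest rate while the others are idle.

- First, we give a library that guarantees essentially the fraction $1/\sqrt{eK}$ of the capacity region. This is the geometric mean of the fraction $1/K$ guaranteed by time division and the throughput $1/e$ of slotted ALOHA.
- Second, we show that $b$ nats of broadcast coordination guarantee the fraction $1-e^{-b/K}-O(K^{-1}\log K)$.
- Third, we prove matching worst-case converses for arbitrary codes. They are asymptotically exact outside the window $b=\Theta(\sqrt K)$, and tight within a constant factor inside it.
- Finally, we show that a polynomial loss occurs in standard collision and Gaussian models.

## II. Problem Formulation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\mathbf 1_S$ is the indicator vector of $S$. Inequalities between vectors are componentwise.

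A *network* $W$ has $K\ge2$ transmitters and a memoryless channel $W(y_1,\dots,y_K|x_1,\dots,x_K)$. Receiver $k$ observes $y_k$ and wants the message of transmitter $k$. A multiple access channel is the case $y_1=\dots=y_K$. Either the alphabets are finite, or the channel is real and linear with additive Gaussian noise and a power constraint on each codeword.

Let $\mathcal C$ be the closed Shannon capacity region under average error probability. It is compact, convex and closed downward in $\mathbb R_+^K$. Put $c_k=\max_{\mathbf r\in\mathcal C}r_k$, and assume $c_k>0$.

**Idle assumption.** Each transmitter has an idle input. For every $k$, link $k$ has capacity $c_k$ when all other transmitters send their idle inputs.

Revealing the other codewords to receiver $k$ shows that $c_k$ is at most the largest single-link capacity obtained by freezing the other inputs. In particular, every Gaussian network satisfies the assumption, with idle input $0$. All networks below satisfy it unless stated otherwise.

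A *distributed system* consists of the following.

- Each transmitter has a finite set $\mathcal G_k$ of code indices, with rates $r_k(g_k)$. It also has a Borel *selection rule* $\gamma_k:[0,c_k]\to\mathcal G_k$ that maps its own demand to a code.
- For each length $N$, code $g_k$ has $\lfloor e^{Nr_k(g_k)}\rfloor$ codewords. The codebooks may depend on a random variable $\theta$ that is independent of the messages and known to the receivers.
- There is an operation region $\mathcal R\subseteq\prod_k\mathcal G_k$. Receiver $k$ is not told $\mathbf g$. It outputs either a pair $(\hat w_k,\hat g_k)$ or a collision report.

We use the error criterion of [4]. If $\mathbf g\in\mathcal R$, every output other than $(w_k,g_k)$ is an error. If $\mathbf g\notin\mathcal R$, a collision report is also acceptable. For every $k$ and $\mathbf g$, the error probability, averaged over $\theta$ and maximized over messages, must vanish as $N\to\infty$. No structure is imposed on the codes, and all libraries may be designed jointly with full knowledge of $W$.

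A system *serves* a demand vector $\mathbf d\in\mathcal C$ with efficiency $\eta$ if the indices $g_k=\gamma_k(d_k)$ satisfy
$$
\mathbf g\in\mathcal R,\qquad r_k(g_k)\ge\eta d_k\quad\text{for all }k .
$$
A coordinator who knows $\mathbf d$ and broadcasts $b$ nats can select one of at most $e^b$ systems. Accordingly, let $\eta(W,b)$ be the supremum of the $\eta$ for which there are at most $e^b$ systems such that every $\mathbf d\in\mathcal C$ is served with efficiency $\eta$ by one of them.

Distributed communication is the case $b=0$. The rates of any $\mathbf g\in\mathcal R$ lie in $\mathcal C$, so $\eta(W,b)\le1$. The best guarantee valid for all $K$-link networks is
$$
\eta^*(K,b)=\inf_W\eta(W,b).
$$

## III. Basic Coding Theorems

The following theorem is our main result.

**Theorem 1.** Consider networks that satisfy the idle assumption, and let $K\to\infty$ with $b=b(K)\ge0$. Then
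$$
\eta^*(K,b)=
\begin{cases}
\dfrac{1+o(1)}{\sqrt{eK}}, & b/\sqrt K\to0,\\[2ex]
(1+o(1))\left(1-e^{-b/K}\right), & b/\sqrt K\to\infty .
\end{cases}
$$
For all $K\ge2$ and $b\ge0$, $\eta^*(K,b)$ is within absolute constant factors of $\max\{K^{-1/2},\,1-e^{-b/K}\}$. These statements remain true if the infimum is restricted to finite-alphabet multiple access channels.

Thus $\beta>0$ nats of coordination per user guarantee asymptotically the fraction $1-e^{-\beta}$ of the capacity region, and no more in the worst case. Theorem 1 is derived at the end of Section IV. We begin with the library.

**Theorem 2.** For every network and $0<\epsilon<1/2$, there is a distributed system with $O(\epsilon^{-1}\log(K/\epsilon))$ codes per transmitter and the following property. For every $\mathbf d\in\mathcal C$, the selected indices satisfy $\mathbf g\in\mathcal R$ and
$$
r_k(g_k)\ge(1-2\epsilon)\sqrt{\frac{c_kd_k}{eK}}\qquad\text{for all }k .
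$$
Since $c_k\ge d_k$, it follows that $\eta(W,0)\ge1/\sqrt{eK}$.

Appendix A contains the proof. The construction starts from the proportionally fair point $\mathbf r^*$ of $\mathcal C$ [11], which satisfies $\sum_kd_k/r_k^*\le K$ throughout $\mathcal C$. In half of the slot, all users run one fixed code tuple for $\mathbf r^*$, with dummy data if necessary.

In the other half, they use ALOHA protected by an outer code, in the spirit of [12]. User $k$ offers the load $d_k/(Kr_k^*)$. It can compute this load alone, and the total load never exceeds one. The first half serves small demands and the second half serves large ones.

**Theorem 3.** For every network and $b\ge0$,
$$
\eta(W,b)\ \ge\ 1-(7K\log K)^{1/K}e^{-b/K}-K^{-2}\ \ge\ 1-e^{-b/K}-O\!\left(\frac{\log K}{K}\right).
$$

The proof, in Appendix B, is a random covering argument of the type used for convex bodies [13].

## IV. Packet Networks and Converse Theorems

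In a *packet network*, the input of user $k$ is an action $a_k$ from a finite set $\mathcal A_k$, together with a packet $u_k\in[q]$. The action vector determines which users *succeed*. Let $V_k=u_k$ if user $k$ succeeds, and let $V_k$ be an erasure otherwise. Either receiver $k$ observes $V_k$, or a common receiver observes $(V_1,\dots,V_K)$. Put
$$
\iota=\max_k\frac{\log|\mathcal A_k|}{\log q}.
$$
We always take $\iota\le1$, and we can make $\iota$ arbitrarily small by increasing $q$. The next lemma reduces arbitrary codes to random choices of actions.

**Lemma 1.** For every distributed system on a packet network, there is a random table of actions $(a_k(g_k))_{k,g_k}$ with the following property. Let $v_k(\mathbf g)$ be the probability that user $k$ succeeds under $(a_1(g_1),\dots,a_K(g_K))$. Then
$$
r_k(g_k)\le\big(v_k(\mathbf g)+\iota\big)\log q\qquad\text{for all }\mathbf g\in\mathcal R\text{ and all }k .
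$$

The proof, in Appendix C, does not use the idle assumption. We apply the lemma to two families of networks. In both, $n=K-1$ and $s\in[n]$ is a parameter.

*The switched channel* has a common receiver. Every user can idle or send. User $K$ can instead select a set $T\subseteq[n]$ of size $s$, in which case exactly the sending users in $T$ succeed. If it selects no set, a user succeeds exactly when it is the only sender.

With the others idle, each user has a noiseless channel with $q+1$ outputs. With the others frozen in any way, a user $k\le n$ can produce at most $q+1$ outputs. If some other user sends, user $K$ never succeeds, so it can produce at most $|\mathcal A_K|\le q$ outputs. Hence the idle assumption holds.

*The null-steering network* has separate receivers and is a packet-level model of zero-forcing. User $j$ either idles or sends while protecting a set $T_j\ni j$ of $s$ receivers. A sender $k$ succeeds exactly when $k\in T_j$ for every sender $j$. Each receiver has $q+1$ outputs, all reachable with the other users idle, so the idle assumption holds.

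In both networks, any set of at most $s$ users in $[n]$ can succeed together. By time sharing,
$$
\Big\{(\mathbf x,0)\log q:\ \mathbf x\in[0,1]^n,\ \textstyle\sum_kx_k\le s\Big\}\subseteq\mathcal C. \tag{1}
$$

**Theorem 4.** Let $W$ be the switched channel with $s=\lceil\sqrt{n/e}\,\rceil$ and $\iota\le1/K$. If $K\to\infty$ and $b=o(\sqrt K)$, then $\eta(W,b)\le(1+o(1))/\sqrt{eK}$.

**Theorem 5.** For every $\epsilon\in(0,1)$, there is a constant $A_\epsilon$ with the following property. If $A_\epsilon/\sqrt K\le\eta\le1-\epsilon$, then $s$ and $q$ can be chosen so that, in either of the two networks, any $M$ systems that together serve $\mathcal C$ with efficiency $\eta$ satisfy
$$
\log M\ge(1-\epsilon)K\log\frac1{1-\eta}.
$$

These theorems are proved in Appendices D and E.

*Proof of Theorem 1.* Write $\eta^*=\eta^*(K,b)$ and $\phi=1-e^{-b/K}$. Suppose that $\eta=(1-\epsilon)\eta^*$ is at least $A_\epsilon/\sqrt K$. Since $\eta<\eta^*$ and $\eta\le1-\epsilon$, Theorem 5 gives
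$$
\phi\ge1-(1-\eta)^{1-\epsilon}\ge(1-\epsilon)\eta .
$$
Together with Theorems 2 and 3, this yields
$$
\max\left\{\frac1{\sqrt{eK}},\ \phi-O\!\left(\frac{\log K}K\right)\right\}
\le\eta^*\le
\max\left\{\frac{A_\epsilon}{(1-\epsilon)\sqrt K},\ \frac{\phi}{(1-\epsilon)^2}\right\}.
$$
Taking $\epsilon=1/2$ proves the statement for all $K$ and $b$. If $b/\sqrt K\to\infty$, then $\phi\sqrt K\to\infty$, and letting $\epsilon\to0$ after $K\to\infty$ gives the second asymptotic formula. The first follows from Theorems 2 and 4. All upper bounds are attained on switched channels, which are multiple access channels. ∎

## V. Collision Networks and Gaussian Networks

The switched channel is designed to attain the exact constant. This section shows that large losses also occur in familiar models.

A *collision network* is a packet network with separate receivers, defined by a conflict graph on the users. Each user idles or sends. A sender succeeds exactly when none of its neighbors sends. The idle assumption holds as it does for the null-steering network.

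**Theorem 6.** Let $K=p^2+p+1$ with $p$ prime.

(a) There is a $K$-link collision network with
$$
\frac1{\sqrt{eK}}\le\eta(W,0)\le\frac6{\sqrt K}.
$$

(b) There is a $K$-link Gaussian interference channel with $p+1$ antennas per transmitter, one antenna per receiver, gains in $\{0,1\}$, and unit signal and noise powers, such that
$$
\frac1{\sqrt{eK}}\le\eta(W,0)\le\frac{1+\log\left(1+(p+1)^4\right)}{(p+1)\log2}=O\!\left(\frac{\log K}{\sqrt K}\right).
$$

**Theorem 7.** Let $K=5^t$ with $t\ge1$. There is a $K$-link single-antenna Gaussian interference channel with gains in $\{0,1\}$, power $K$ and unit noise, such that
$$
\eta(W,0)\le2(4/5)^t\le2K^{-0.138}.
$$

The proofs are in Appendices F and G. They cover all codes, so neither lattice coding nor interference alignment can remove these losses.

## VI. Further Discussions

The idle assumption cannot be dropped. Consider a packet network with $K\ge3$ in which each action names a user, and user $k$ succeeds exactly when everyone names $k$. Test it with the $K$ demands $\mathbf 1_{\{k\}}\log q$. A fixed action table can make the demanding user succeed in at most one test, because a third user acts identically in any two tests. Lemma 1 then gives $\eta(W,0)\le1/K+\iota$, so time division is essentially optimal.

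The converses also limit link-layer adaptation, another topic raised in [4]. Suppose that each user's final code is a deterministic function of its own demand and of $T$ common ternary feedback symbols. Each feedback sequence fixes the selection rules, so the bounds apply with $b=T\log3$. In the worst case, reaching a fixed positive efficiency for all demands requires $\Omega(K)$ feedback symbols.

Theorem 1 is a worst-case statement, and particular networks can behave much better. On the single-antenna Gaussian multiple access channel, for example, one tuple of input distributions achieves the entire region [5]. Theorem 2 also takes a code for $\mathbf r^*$ as given. When $\mathcal C$ is unknown, its proof applies to any compact, convex, downward closed achievable region that contains the points $c_k\mathbf 1_{\{k\}}$.

Three questions remain open: the exact constant for $b=\Theta(\sqrt K)$, the logarithmic gap in Theorem 6(b), and the worst-case exponent for single-antenna Gaussian networks, which lies between $0.138$ and $1/2$.

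## VII. Conclusion

Under the idle assumption, we determined the worst-case fraction of the capacity region that survives distributed code selection. It is asymptotically $1/\sqrt{eK}$, and it is attained by combining one proportionally fair code tuple with coded ALOHA. A broadcast of $o(\sqrt K)$ nats does not improve this guarantee to first order. Once $b/\sqrt K\to\infty$, the guarantee follows the curve $1-e^{-b/K}$.

## Appendix

### A. Proof of Theorem 2

Let $\mathbf r^*$ maximize $\sum_k\log r_k$ over $\mathcal C$. Its entries are positive because $(c_1,\dots,c_K)/K\in\mathcal C$. Differentiating along the segment from $\mathbf r^*$ to $\mathbf d\in\mathcal C$ gives
$$
\sum_k\frac{d_k}{Kr_k^*}\le1. \tag{2}
$$
In particular, $c_k\le Kr_k^*$.

**Step I: Indices and rates.** Let $\mathcal G_k$ consist of the numbers $(\epsilon/K)(1+\epsilon)^i$, $i=0,1,\dots$, up to the first that is at least $1$. Let $\gamma_k(d_k)$ be the smallest of them that is at least $d_k/(Kr_k^*)$. Then $\gamma_k(d_k)\le\epsilon/K+(1+\epsilon)d_k/(Kr_k^*)$. By (2), the selected vector lies in
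$$
\mathcal R=\Big\{\mathbf g:\ \textstyle\sum_kg_k\le1+2\epsilon\Big\}.
$$
Put $\lambda=e^{-1-2\epsilon}$ and
$$
r_k(g_k)=\frac{1-\epsilon}2\,r_k^*+\frac{1-\epsilon}2\,\lambda c_kg_k .
$$
By the arithmetic-geometric mean inequality, the selected rate is at least
$$
(1-\epsilon)\sqrt{\lambda r_k^*c_kg_k}\ \ge\ (1-\epsilon)e^{-\epsilon}\sqrt{\frac{c_kd_k}{eK}}\ \ge\ (1-2\epsilon)\sqrt{\frac{c_kd_k}{eK}} .
$$

**Step II: Codes.** Split each message into two parts, according to the two terms of $r_k(g_k)$. The first parts are sent in the first $\lfloor N/2\rfloor$ symbols by one reliable code tuple that does not depend on $\mathbf g$. Such a tuple exists because $(1-\epsilon)\mathbf r^*$ is interior to $\mathcal C$. Independent random permutations of the message labels, included in $\theta$, make its error probability the same for all messages.

In the second half, use $L=\lfloor\sqrt N\rfloor$ minislots of length $\ell=\lfloor N/(2L)\rfloor$. For each $k$, fix an inner code of length $\ell$ with $J_k\ge e^{(1-\epsilon/3)\ell c_k}$ codewords. By the idle assumption, it can be chosen so that its maximal error probability vanishes when the others are idle.

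For each index $g_k$, each second message part $w$, and each minislot, draw an independent entry. The entry is "idle" with probability $e^{-g_k}$, and is otherwise a uniformly chosen inner codeword. (This exponential form is a familiar device in contention resolution [14].) The transmitter sends the $L$ entries of $(g_k,w)$ and idles in any leftover symbols. Every piece meets the power constraint, if there is one.

**Step III: Decoding.** Receiver $k$ applies the inner decoder in every minislot. It accepts a pair $(g_k',w')$ if the entries of that pair equal the inner decisions in at least $(1-\epsilon/3)L\lambda g_k'$ minislots. If exactly one pair is accepted, the receiver outputs it together with the first message part. Otherwise it reports a collision.

The entries of an untransmitted pair are independent of the channel output, whatever $\mathbf g$ is. Such a pair is therefore accepted with probability at most
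$$
2^L\exp\!\big(-(1-\epsilon/3)^2L\ell\,\lambda c_kg_k'\big).
$$
There are $\exp\big((1-\epsilon)(N/2)\lambda c_kg_k'+o(N)\big)$ pairs with index $g_k'$. Since $L\ell=N/2-o(N)$ and $(1-\epsilon/3)^2>1-\epsilon$, the probability that any false pair is accepted vanishes. This settles the case $\mathbf g\notin\mathcal R$.

If $\mathbf g\in\mathcal R$, user $k$ is the only sender in a given minislot with probability
$$
(e^{g_k}-1)\,e^{-\sum_jg_j}\ge\lambda g_k .
$$
The minislots are independent, and the inner error probability vanishes. By the law of large numbers, the true pair is accepted with probability tending to one. ∎

### B. Proof of Theorem 3

Define $\tau$ by $1-\tau=(7K\log K)^{1/K}e^{-b/K}$. If $\tau\le0$, there is nothing to prove.

Given $\mathbf d\in\mathcal C$, round each $d_k$ up to a positive multiple of $c_k/K^3$, and call the result $\mathbf d'$. Since $(c_1,\dots,c_K)/K\in\mathcal C$, the vector $\mathbf u=\mathbf d'/(1+K^{-2})$ lies in $\mathcal C$. There are at most $K^{3K}$ possible vectors $\mathbf u$.

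The set $\tau\mathbf u+(1-\tau)\mathcal C$ lies in $\mathcal C$, and all its points dominate $\tau\mathbf u$. Hence a uniformly distributed point of $\mathcal C$ dominates $\tau\mathbf u$ with probability at least $(1-\tau)^K$.

Draw $M=\lfloor e^b\rfloor\ge e^b/2$ such points independently. The probability that some $\tau\mathbf u$ is dominated by none of them is at most
$$
K^{3K}e^{-M(1-\tau)^K}\le K^{3K}e^{-3.5K\log K}<1 .
$$
Fix a successful draw. Each of its points gives a system with one code per user, at rates arbitrarily close to that point. Therefore $\eta(W,b)\ge\tau/(1+K^{-2})\ge\tau-K^{-2}$. ∎

### C. Proof of Lemma 1

For a given $N$, draw $\theta$, an independent uniform message for every code of every user, and an independent uniform time in $[N]$. Record the action of each code at that time. This defines a random table, with success probabilities $v_k^{(N)}(\mathbf g)$.

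Fix $\mathbf g\in\mathcal R$, and let $\mathbf V_i$ be the whole output vector at time $i$. Given the other users' inputs and the action of user $k$, the only unknown part of $\mathbf V_i$ is the packet of user $k$, and only if that user succeeds. Fano's inequality gives
$$
Nr_k(g_k)-o(N)\le\sum_{i=1}^NH\big(\mathbf V_i\mid\theta,(w_j)_{j\ne k}\big)\le N\log|\mathcal A_k|+Nv_k^{(N)}(\mathbf g)\log q .
$$
The tables range over a finite set that does not depend on $N$. A subsequential limit of their laws proves the lemma. ∎

### D. Proof of Theorem 4

Fix $\epsilon\in(0,1/4)$. Let $S$ be a uniformly random $s$-subset of $[n]$. By (1), the demand $\mathbf 1_S\log q$ lies in $\mathcal C$. We show that one system can serve only an exponentially small fraction of these demands well.

Fix a system and its random table. Split the outcomes of the table into finitely many pieces $\omega$, each of probability at most $1/s$. User $K$ always has demand zero, so its action is determined by $\omega$. Let $A_\omega$ be the set of users in $[n]$ that send when their demand is $\log q$.

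If user $K$ selects a set $T_\omega$, only users in $T_\omega$ can succeed. Otherwise, a user $k\in S$ can succeed only if $S\cap A_\omega=\{k\}$.

**Step I: Removing users with large influence.** Put $m=\lceil3n/s\rceil$ and $\kappa=4/(\epsilon s)$. For large $K$, we have $s\le m=o(n)$.

Process the pieces in a fixed order, assigning a set $B_\omega$ and a function $f_\omega$ to each. The current *load* of a user $k$ is the total probability of the pieces already processed with $k\in B_\omega$. Let $H_\omega$ be the set of users with load at least $\kappa$ just before $\omega$ is processed.

1. If user $K$ selects $T_\omega$, put $B_\omega=T_\omega\setminus H_\omega$ and $f_\omega(S)=|S\cap B_\omega|$.
2. If it selects no set and $|A_\omega\setminus H_\omega|\le m$, put $B_\omega=A_\omega\setminus H_\omega$ and $f_\omega(S)=\mathbb 1\{|S\cap B_\omega|=1\}$.
3. Otherwise, let $B_\omega$ be any $m$-subset of $A_\omega\setminus H_\omega$, and put $f_\omega(S)=\mathbb 1\{|S\cap B_\omega|\le1\}$.

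Let $H$ be the set of users whose final load is at least $\kappa$. It contains every $H_\omega$. In each of the three cases, at most $f_\omega(S)$ users of $S\setminus H$ succeed. Hence
$$
\sum_{k\in S\setminus H}v_k\le F(S):=\sum_\omega\Pr(\omega)f_\omega(S). \tag{3}
$$
The loads sum to at most $m$, so $|H|\le m/\kappa\le\epsilon n$. Every final load is at most $\kappa+1/s\le5/(\epsilon s)$. Consequently, replacing one element of $S$ changes $F$ by at most $10/(\epsilon s)$.

**Step II: The mean of $F$.** In case 1, $\mathbb Ef_\omega\le s^2/n=1/e+o(1)$. In the other cases, write $B=B_\omega$, $\mu=s|B|/n$ and $P_i=\Pr\{|S\cap B|=i\}$. The hypergeometric formula gives, uniformly over $|B|\le m$,
$$
P_0\le e^{-\mu},\qquad P_1=P_0\,\frac{s|B|}{n-|B|-s+1}\le(1+o(1))\mu e^{-\mu}.
$$
In case 2, therefore, $\mathbb Ef_\omega\le1/e+o(1)$. In case 3, $\mu\ge3$, so $\mathbb Ef_\omega\le4e^{-3}+o(1)$, and $4e^{-3}<1/e$. Thus $\mathbb EF\le1/e+o(1)$, uniformly over systems.

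**Step III: Concentration.** Expose the elements of $S$ one at a time. For two possible values of the next element, the completed sets can be coupled to differ by at most one replacement. The martingale increments are thus bounded by the effect of one replacement, and Azuma's inequality gives
$$
\Pr\{F\ge\mathbb EF+\epsilon\}\le e^{-\epsilon^4s/200},\qquad
\Pr\{|S\cap H|\ge2\epsilon s\}\le e^{-\epsilon^2s/2}.
$$
Since $b=o(s)$, for large $K$ some $S$ avoids both events for each of the at most $e^b$ systems. If one of them serves $\mathbf 1_S\log q$ with efficiency $\eta$, then Lemma 1 and (3) give
$$
(\eta-\iota)(1-2\epsilon)s\le1/e+\epsilon+o(1).
$$
Finally, $\iota s\to0$, $1/(es)=(1+o(1))/\sqrt{eK}$, and $\epsilon$ is arbitrary. ∎

### E. Proof of Theorem 5

Put $\delta=(\epsilon^2/26)^2$. Take $A_\epsilon$ large enough that the hypotheses imply $\eta^2n\ge4\delta^{-3}$ and $n\ge(1-\epsilon/2)K$. Choose $s=\lceil(1+\delta)\delta\eta n\rceil$, and choose $q$ so that $\iota\le\delta^2\eta^2$.

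Let $X_1,\dots,X_n$ be independent. Each is $0$ with probability $1-\eta$, and is otherwise exponential with mean one. This mixture is the optimal input law of an additive exponential noise channel [15]. Set
$$
d_k=\min\{\delta X_k,1\}\log q\quad(k\le n),\qquad d_K=0 .
$$
On the event $\mathcal E=\{\sum_kX_k\le(1+\delta)\eta n\}$, (1) shows that $\mathbf d\in\mathcal C$. On $\mathcal E$, let $J\in[M]$ be the first system that serves $\mathbf d$. Off $\mathcal E$, put $J=1$. Let $v_k$ be the success probabilities of Lemma 1 for system $J$, at the indices selected for $\mathbf d$.

Independently, draw a set $U\subseteq[n]$ that contains each user independently with probability $\delta$. Sums over $k$ below run over $[n]$.

**Step I: A small sample nearly bounds the rates.** We construct $\mathbf z\ge0$, a function of $(J,U,X_U)$ only, such that
$$
\sum_kz_k\le s,\qquad\mathbb E\sum_k(v_k-z_k)^+\le1/\delta. \tag{4}
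$$
For the switched channel, let $z_k$ be the probability, over the table, that user $K$ selects a set containing $k$. When no set is selected, at most one user succeeds. This gives (4).

For the null-steering network, let $z_k$ be the probability, over the table, that $U$ contains a sender and that the first such sender protects $k$. A sender protects $s$ receivers, including those of all successful users. Now fix $\mathbf X$ and the table, and suppose that $[n]$ contains $\nu$ senders. A success goes uncounted only if $U$ misses all of them. Averaged over $U$, the number of uncounted successes is at most $\nu(1-\delta)^\nu\le1/\delta$. This gives (4) again.

Put $Z_k=z_k/(\delta\eta)$. We claim that
$$
\sum_kZ_k\le(1+2\delta)n,\qquad\mathbb E\sum_k(X_k-Z_k)^+\le4\delta\eta n. \tag{5}
$$
The first bound follows from (4) and $\delta^2\eta n\ge1$. On $\mathcal E$, Lemma 1 gives $\eta\min\{\delta X_k,1\}\le v_k+\iota$, so
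$$
(X_k-Z_k)^+\le(X_k-1/\delta)^++\frac{(v_k-z_k)^+}{\delta\eta}+\frac{\iota}{\delta\eta}.
$$
Summed over $k$, the three terms have expectations at most $\eta ne^{-1/\delta}$, $1/(\delta^2\eta)$ and $n\iota/(\delta\eta)$. Each is at most $\delta\eta n$.

It remains to treat the complement of $\mathcal E$. The sum $\Sigma=\sum_kX_k$ has mean $\eta n$ and variance at most $2\eta n$. Off $\mathcal E$, we have $\Sigma\le2(\Sigma-\eta n)^2/(\delta^2\eta n)$. This event therefore contributes at most $4/\delta^2\le\delta\eta n$, which proves (5).

**Step II: A scalar information bound.** Put $\beta=\eta/(1-\eta)$, $\Lambda=\delta^{-1/2}$ and $h=-\log(1-\eta)$. For $x,z\ge0$, let
$$
f(x,z)=\frac{\min\{x,z\}}{1-\eta}-\Lambda(x-z)^+ .
$$
If $X$ has the law of $X_1$, direct integration gives
$$
\mathbb Ee^{f(X,z)}=e^{\beta z}\Big(1-\eta+\frac\eta{1+\Lambda}\Big)\le\exp\big(\beta z-h+\beta\sqrt\delta\big).
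$$
Let $Z\ge0$ be bounded and jointly distributed with $X$. For each $z$, apply the variational inequality $D(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$ with $P=P_{X|Z=z}$ and $Q=P_X$, and then average over $z$. Using $\mathbb EX=\eta$ and $\Lambda+1/(1-\eta)\le2\Lambda/(1-\eta)$, we obtain
$$
I(X;Z)\ge h+\beta(1-\sqrt\delta)-\beta\,\mathbb EZ-\frac{2\Lambda}{1-\eta}\,\mathbb E(X-Z)^+. \tag{6}
$$

**Step III: Summation.** Condition on $U=u$. The $X_k$ are independent, so
$$
\log M\ge I(X_{[n]\setminus u};J\mid X_u)\ge\sum_{k\notin u}I(X_k;J,X_u)\ge\sum_{k\notin u}I(X_k;Z_k).
$$
Apply (6), extend its two negative terms to all $k\in[n]$, and average over $u$. By (5),
$$
\frac{\log M}n\ge(1-\delta)\big(h+\beta(1-\sqrt\delta)\big)-(1+2\delta)\beta-8\sqrt\delta\,\beta\ge(1-\delta)h-12\sqrt\delta\,\beta .
$$
Since $\beta\le h/\epsilon$, the right side is at least $(1-13\sqrt\delta/\epsilon)h=(1-\epsilon/2)h$. The theorem follows from $n\ge(1-\epsilon/2)K$. ∎

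### F. Proof of Theorem 6

The lower bounds follow from Theorem 2. Identify the users with the points of a projective plane of order $p$, and put $s=p+1>\sqrt K$. There are $K$ lines. Each line has $s$ points, each point lies on $s$ lines, and two points lie on exactly one line.

**Part (a).** We use random bipartitions of lines, a device from Ramsey-type constructions [16]. Independently for each line, color its points uniformly at random with two colors. Join two users if their colors differ on their common line. Each line $L$ then induces a complete bipartite graph, so $\frac12\mathbf 1_L\log q\in\mathcal C$.

For a set $A$ of users, let $\psi_L(A)=|A\cap L|$ if $A\cap L$ is monochromatic on $L$, and let $\psi_L(A)=0$ otherwise. These variables are independent across lines, and $\mathbb E\,2^{\psi_L(A)}\le3$. By Markov's inequality and a union bound,
$$
\Pr\Big\{\exists A:\ \sum_L\psi_L(A)\ge3K\Big\}\le2^K\,3^K\,2^{-3K}<1 .
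$$
Fix a coloring for which no such $A$ exists.

Consider a system with efficiency $\eta$. For an outcome of its table, let $A$ be the set of users that send when their demand is $\frac12\log q$. Under the demand associated with $L$, at most $\psi_L(A)$ users of $L$ succeed. Averaging over $L$ and over the table, Lemma 1 gives $s(\eta/2-\iota)\le3$. Since $s>\sqrt K$, this implies $\eta\le6/\sqrt K$ for large $q$.

**Part (b).** Transmitter $j$ has one antenna, with input $X_{j,L}$, for each line $L\ni j$. Let $L_{jk}$ be the line through $j$ and $k$, and define
$$
Y_k=\sum_{L\ni k}X_{k,L}+\sum_{j\ne k}\ \sum_{L\ni j,\ L\ne L_{jk}}X_{j,L}+Z_k ,
$$
with independent standard Gaussian noises. If only the users of $L$ transmit, each on antenna $L$, there is no interference. Hence $\frac12\mathbf 1_L\log2\in\mathcal C$.

Consider a system with efficiency $\eta$. Let $P_{k,L}$ be the mean power that the code $\gamma_k(\frac12\log2)$ puts on antenna $L$. These powers sum to at most $K$, so some line $L$ has $\sum_{k\in L}P_{k,L}\le1$.

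Apply the demand of this line. Pool the receivers of $L$, and reveal to them the signals of all users outside $L$. After subtraction, they observe
$$
Y_k'=Q+X_{k,L}+Z_k\quad(k\in L),\qquad Q=\sum_{j\in L}\ \sum_{L'\ni j,\ L'\ne L}X_{j,L'} .
$$
Split this vector into its component along the all-ones direction and its orthogonal component. The two noises are independent.

In the first component, the signal is a combination of $s^2$ antenna inputs of total power at most $s$, with coefficients at most $\sqrt s$. By the Cauchy–Schwarz inequality, its power is at most $s^4$. In the second component, $Q$ disappears and the total signal power is at most $1$. Fano's inequality and the Gaussian maximum entropy bound now give
$$
\frac{s\eta}2\log2\le\frac12\log(1+s^4)+\frac12 .
$$
∎

### G. Proof of Theorem 7

We use lexicographic powers of the five-cycle. Blasiak, Kleinberg and Lubetzky [17] used such powers to amplify entropy bounds in index coding. Here the bound must be derived using only sets of users that are easy to schedule.

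Let $G_0$ be a single vertex. Form $G_t$ from five copies $V_1,\dots,V_5$ of $G_{t-1}$ by joining every vertex of $V_i$ to every vertex of $V_{i+1}$, with indices modulo five. The channel is
$$
Y_k=X_k+\sum_{j\sim k}X_j+Z_k ,
$$
with power $K$ and unit noise. Put $c=\frac12\log(1+K)$.

Call both subsets of $G_0$ *admissible*. Call a subset of $G_t$ admissible if it meets each $V_i$ in an admissible set and misses at least one $V_i$ entirely. By induction, an admissible set $A$ induces a $2^t$-colorable graph. Time sharing then shows that $2^{-t}c\,\mathbf 1_A\in\mathcal C$.

**Step I: A submodular function.** Consider a system with efficiency $\eta$. Let $X_k^N$ be the codeword of the code $\gamma_k(2^{-t}c)$ for a uniform message. Define
$$
f(A)=\frac1N\Big[h\Big(\sum_{j\in A}X_j^N+Z^N\,\Big|\,\theta\Big)-h(Z^N)\Big],\qquad f(A\mid E)=f(A\cup E)-f(E),
$$
where $h$ denotes differential entropy. The codewords are independent given $\theta$, so $f\le\frac12\log(1+K^2)\le2c$. For $k\notin B$,
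$$
f(\{k\}\mid B)=\frac1NI\Big(X_k^N;\ X_k^N+\sum_{j\in B}X_j^N+Z^N\,\Big|\,\theta\Big).
$$
This is nonnegative and, by data processing, nonincreasing in $B$. Thus $f$ is monotone and submodular, as in [18].

Suppose that $B$ consists of neighbors of $k$ and that $B\cup\{k\}$ is admissible. Apply the demand $2^{-t}c\,\mathbf 1_{B\cup\{k\}}$, and reveal the signals of all remaining users to receiver $k$. Fano's inequality gives
$$
f(\{k\}\mid B)\ge\rho, \tag{7}
$$
where $\rho=\eta2^{-t}c-o(1)$ as $N\to\infty$. There are finitely many such pairs $(k,B)$, so one $\rho$ serves for all of them.

**Step II: Induction.** We claim that every monotone submodular $f$ on $G_t$ that satisfies $f(\emptyset)=0$ and (7) has an admissible set $A$ with $f(A)\ge(5/2)^t\rho$. For $t=0$, this is (7).

For $t\ge1$, put $\rho'=(5/2)^{t-1}\rho$. Let $E$ be a union of admissible subsets of the two blocks adjacent to $V_i$. Every vertex of $E$ is a neighbor of every vertex of $V_i$, and adjoining an admissible subset of $V_i$ to $E$ gives an admissible set. Hence $f(\cdot\mid E)$ satisfies the hypotheses on $V_i$, and some admissible $A_i\subseteq V_i$ has $f(A_i\mid E)\ge\rho'$.

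Make these choices in the following order:

- $A_3$ and $A_5$, each with $E=\emptyset$;
- $A_1$, with $E=A_5$;
- $A_2$, with $E=A_1\cup A_3$;
- $A_4$, with $E=A_3\cup A_5$.

Write $A_{13}=A_1\cup A_3$, and so on. Submodularity and monotonicity give
$$
\begin{aligned}
f(A_{123})+f(A_{345})&\ge2\rho'+f(A_{13})+f(A_{35})\\
&\ge2\rho'+f(A_3)+f(A_{135})\\
&\ge2\rho'+f(A_3)+f(A_{15})\ \ge\ 5\rho' .
\end{aligned}
$$
Both $A_{123}$ and $A_{345}$ are admissible, so the claim follows.

Since $f\le2c$, letting $N\to\infty$ gives $(5/2)^t\,\eta\,2^{-t}c\le2c$. Hence $\eta\le2(4/5)^t$, and $\log_5(5/4)>0.138$. ∎
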